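\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\hr}{\hat\rho}
\newcommand{\card}{\operatorname{card}}
\renewcommand{\phi}{\varphi}

\title{Which Complexity Measures of Theorems\\ Are Acceptable for Every Universal Machine?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Calude and J\"urgensen proved a form of Chaitin's ``heuristic principle'' for the difference between the program-size complexity of a sentence and its length. Grenet isolated three properties of this measure, and called \emph{acceptable} the computable functions of complexity and length which share them. For first-order languages with a finite signature, written in the usual notation, we give a necessary and sufficient criterion for each of the three properties to hold for every universal machine. For functions which are nondecreasing in the complexity, the criteria are exact for each single machine. We deduce that all eight combinations of the properties occur, whereas the known proof of their independence was conditional, and we determine the acceptable linear measures. We also prove, for any universal machine and without monotonicity, that an acceptable measure is bounded above on the set of \emph{all} sentences.
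\end{abstract}

\section{Introduction}

By G\"odel's Incompleteness Theorem \cite{godel}, a sound and computably enumerable theory containing arithmetic fails to prove some true sentences. The theorem does not tell what these sentences have in common. Chaitin \cite{chaitin74} suggested an explanation, known as his ``heuristic principle'': a theory should be unable to prove sentences much more complex than itself. For the program-size complexity $H$ this is false, since a theory has infinitely many theorems (see \cite{lambalgen,raatikainen} for critical discussions). Calude and J\"urgensen \cite{cj} showed however that the measure
\[\delta(x)=H(x)-|x|,\]
with both terms expressed in the same unit, is bounded above on the theorems of such a theory. They asked for other measures with this property.

Grenet \cite{grenet} gave the question a precise form. He considers the measures $\hr(H(g(x)),|x|)$, where $g$ is a G\"odel numbering and $\hr$ is a computable function, the \emph{witness}. Such a measure is \emph{acceptable} if (i) it is bounded above on the theorems of each theory, (ii) it tends to infinity in probability on long strings, and (iii) it depends on $g$ only up to an additive constant. His main theorem asserts that these conditions are independent, but the proof for (iii) rests on a question about G\"odel numberings which he leaves open. He also excludes the witnesses of the form $k/f(n)$, and states a necessary condition for linear witnesses. Besides the question just mentioned, he asks for sharp bounds on the complexity of theorems, and for acceptable measures far from $\delta$ which would shed more light on unprovability.

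We know of no later work on this class of measures, but two papers are close to ours. Salehi \cite{salehi} objected to $\delta$ on the ground that the tautology $\bot\to\phi$ is, up to a constant, at least as complex as $\phi$. Bendkowski \cite{bendkowski} proved that valid sentences have positive lower density among the sentences of set theory written with unary De Bruijn indices. He notes that his analysis does not immediately extend to binary indices.

In this paper we replace the study of particular witnesses by a characterization (Theorem~\ref{thm-main}). Each of the conditions (i), (ii) and (iii) holds for every universal machine if and only if the witness satisfies an explicit growth condition, in which neither theories nor G\"odel numberings appear. If the witness is nondecreasing in the complexity, or more generally if its downward steps are bounded, the same equivalences hold for each fixed machine. Some restriction is needed there, as acceptability can depend on the machine. It follows that the three conditions are independent in the strongest sense: for any machine, all eight combinations occur. We also obtain the exact range of the acceptable linear witnesses, which corrects the range stated in \cite{grenet}.

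There are thus many acceptable measures besides $\delta$. Yet their large values never reveal unprovability. For any machine and any witness, condition (i) forces the measure to be bounded above on all sentences, provable or not (Theorem~\ref{thm-collapse}). For $\delta$ itself this is already visible in the proofs of \cite{cj,grenet}. An arbitrary witness may vary wildly with the length, so Salehi's comparison, which lengthens the sentence, does not apply to it. We use instead an analogue of Bendkowski's theorem for named variables. The formal language is left unspecified in \cite{grenet}; all our results are for first-order languages with a finite signature, in the notation fixed below.

Section~\ref{sec-pre} contains this notation and the facts we need about $H$. In Section~\ref{sec-count} we count sentences and theorems. Section~\ref{sec-acm} contains the two theorems just described. The characterization is applied to the independence of the conditions in Section~\ref{sec-indep}, and to monotone and linear witnesses in Section~\ref{sec-form}.

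\section{Prerequisites and notations}\label{sec-pre}

Logarithms are in base $2$. We denote by $X_i$ an alphabet with $i$ letters, by $X_i^*$ and $X_i^n$ the sets of all strings and of strings of length $n$ over it, and by $|x|$ the length of $x$. A \emph{G\"odel numbering} is a computable one-to-one function $g:X_i^*\to\{0,1\}^*$, and $G$ is the set of G\"odel numberings.

We fix a first-order language with equality and a finite signature, whose relation symbols have positive arity. A variable is the letter $v$ followed by a nonempty string of digits, its \emph{identifier}. There are $b\ge1$ digits (in \cite{grenet}, $b=2$), and a digit may also serve as a constant. Compound terms and atomic formulae are written $f(t_1,\dots,t_r)$, except that equality, and possibly some other binary symbols, are always written in the form $(t_1\,f\,t_2)$. The other formulae are
\[\neg\phi,\quad(\phi\wedge\psi),\quad(\phi\vee\psi),\quad(\phi\to\psi),\quad\forall u\,\phi,\quad\exists u\,\phi,\]
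where $u$ is a variable. The alphabet $X_i$ contains all the symbols used. Let $S\subset X_i^*$ be the set of sentences and $s_n=\card(S\cap X_i^n)$. We shall use the two computable functions
\[\ell(n)=\lceil n\log i\rceil,\qquad\sigma(n)=\lceil\log\max(1,s_n)\rceil\le\ell(n).\]
A \emph{theory} $\F$ is a computably enumerable, sound and consistent theory in this language, strong enough to formalize arithmetic. We assume that the language admits one. The \emph{theorems} of $\F$ are the sentences it proves; they include the logically valid sentences.

A \emph{machine} is a partial computable function on binary strings with a prefix-free domain. It is \emph{universal} if its shortest programs are, up to an additive constant, no longer than those of any other machine. Given a universal machine $U$, we let $H(y)=\min\{|p|:U(p)=y\}$. Unless otherwise stated, $U$ is fixed and arbitrary. Integers are identified with their binary expansions. We fix $\gamma\in G$ and write $H(x)$ for $H(\gamma(x))$ when $x\in X_i^*$.

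We use the following standard facts \cite{chaitin75,lv}. We have $H(f(y))\le H(y)+O(1)$ for each partial computable $f$, hence $H(g(x))=H(x)+O(1)$ for each $g\in G$. For integers, $H(n)\le2\log(n+1)+O(1)$ and $H(n+j)\le H(n)+H(j)+O(1)$. Kraft's inequality gives $\sum_y2^{-H(y)}\le1$. Finally, the \emph{Coding Theorem} states that if $\nu\ge0$ is lower semicomputable and $\sum_y\nu(y)<\infty$, then $\nu(y)=O(2^{-H(y)})$. The next lemma is a routine consequence.

\begin{lemma}\label{lem-range}
Let $D\subseteq X_i^*$ be computable, $D_n=D\cap X_i^n$ and $d_n=\card D_n$. There is an integer $c_D\ge0$ such that, whenever $d_n\ge1$:
\begin{itemize}
\item[(a)] every $x\in D_n$ satisfies $H(n)-c_D\le H(x)\le\log d_n+H(n)+c_D$;
\item[(b)] at least half of the $x\in D_n$ satisfy $H(x)\ge\log d_n+H(n)-c_D$;
\item[(c)] for each real $k$ with $H(n)\le k\le\log d_n+H(n)$, some $x\in D_n$ satisfies $|H(x)-k|\le c_D$.
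\end{itemize}
\end{lemma}

\begin{proof}
The length $n$ is computable from $x$, and $x$ is described by a program for $n$ followed by its rank in $D_n$, written with $\lceil\log d_n\rceil$ bits. This gives (a). By the Coding Theorem, $\sum_{x\in D_n}2^{-H(x)}=O(2^{-H(n)})$, and (b) follows from Markov's inequality. For (c), list $D_n$ in lexicographic order. The first element has complexity $H(n)+O(1)$, the complexities of consecutive elements differ by $O(1)$, and by (b) the value $\log d_n+H(n)-O(1)$ is reached.
\end{proof}

\section{The number and the complexity of theorems}\label{sec-count}

The purpose of this section is to show that theorems are as numerous as sentences, up to a constant factor. To turn a formula into a valid sentence costs a bounded number of symbols. So the point is to prove that one more symbol multiplies the number of formulae by a bounded factor only.

Call a variable \emph{short} if its identifier has one digit, and \emph{long} otherwise. Fix a short variable $u_0$. Let $\A$ be the set of formulae whose free variables are all short, and $a_n=\card(\A\cap X_i^n)$.

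For $p\ge6$, there are $q=4(p-5)b^{p-4}$ strings of length $p$ made of two quantifiers with their variables. Fix $p$ so large that $q>b^p$. By putting such a string, or a negation, in front of a formula, we get
\begin{equation}\label{eq-prefix}
a_{n+p}\ge q\,a_n,\qquad a_{n+1}\ge a_n.
\end{equation}
The same inequalities hold for $s_n$. The converse estimate is obtained by counting local modifications in two ways, in the spirit of Kesten's argument for self-avoiding walks \cite{kesten}.

\begin{lemma}\label{lem-ratio}
There is a constant $C$ such that $a_n\le C\,a_{n-1}$ for all large $n$.
\end{lemma}

\begin{proof}
Let $r$ be the largest arity in the signature, and consider the syntax tree of a formula $\phi\in\A$ of length $n$. Its leaves are the occurrences of variables and constants in terms. The other nodes are function nodes, atomic nodes, unary nodes (negations, and quantifiers labelled with their variable) and binary nodes (binary connectives). A \emph{cut} is one of the following operations.
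\begin{enumerate}
\item At a leaf carrying a long variable: replace this variable by $u_0$.
\item At a unary node which binds no leaf carrying a long variable: delete the node.
\item At a function node with at most one child which is not a leaf: replace the term by this child, or by the first child if all are leaves.
\item At an atomic node whose children are leaves and whose parent is a binary node: replace the subformula at the parent by its other immediate subformula.
\end{enumerate}
A cut produces a shorter element of $\A$. Call the decrease in length its \emph{gain}, and let $W$ be the sum of the gains of all the cuts available in $\phi$. There are at most $W$ cuts.

We first show that $n=O(W+1)$. A unary node without a cut binds a leaf which has a cut, and distinct nodes bind distinct leaves. So there are at most $W$ unary nodes. The function nodes form a forest, and in a forest the nodes with several children are no more numerous than those with none. So there are at most $2W$ function nodes. An atomic node without a cut has a function node as a child, or has a unary parent, or is the root. So there are at most $4W+1$ atomic nodes, and hence at most $4W$ binary nodes. Each leaf is one of the at most $r$ children of a function node or of an atomic node. Altogether the tree has $O(W+1)$ nodes.

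Apart from long variables, each node accounts for a bounded number of symbols. The length of a long variable at a leaf is the gain of the cut at this leaf, plus $2$. A long variable in a quantifier is either shorter than the gain of the cut at this quantifier, or equal to the variable at a leaf which the quantifier binds. Thus $n=O(W+1)$, and there is a constant $\eta>0$ such that $W\ge\eta n$ for all large $n$.

Now we count the pairs made of a formula in $\A\cap X_i^n$ and of one of its cuts of gain $m$. Such a pair is determined by the resulting formula, by the node of the result where the change took place, and by the removed material. This material has one of boundedly many shapes, and contains at most $r$ identifiers, of total length at most $m+1$. So the number of pairs is $O(a_{n-m}\cdot n\cdot m^rb^m)$. Summing $W$ over all $\phi$, we obtain for large $n$
\[\eta\,n\,a_n\le O(n)\sum_{m=1}^n m^{r+1}b^m a_{n-m}.\]
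By \eqref{eq-prefix}, $a_{n-m}\le q^{-\lfloor(m-1)/p\rfloor}a_{n-1}$. Since $q>b^p$, the series $\sum_m m^{r+1}b^mq^{-\lfloor(m-1)/p\rfloor}$ converges, and the lemma follows.
\end{proof}

We can now insert an arbitrary formula into a fixed template, as in \cite{bendkowski}.

\begin{proposition}\label{prop-density}
For every sentence $\theta$, there are a computable set $V_\theta$ of sentences logically equivalent to $\theta$ and an integer $C_\theta$ such that $s_n\le C_\theta\card(V_\theta\cap X_i^n)$ for all large $n$.
\end{proposition}

\begin{proof}
Let $\Pi$ be a string of universal quantifiers on all the short variables, and let $V_\theta$ consist of the sentences
\[(\theta\wedge\Pi((u_0=u_0)\vee\phi)),\qquad\phi\in\A.\]
They are equivalent to $\theta$, and have length $|\phi|+d$ for a constant $d$. For large $n$, Lemma~\ref{lem-ratio} gives $s_n\le a_n\le C^da_{n-d}=C^d\card(V_\theta\cap X_i^n)$.
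\end{proof}

This settles the first open question of \cite{grenet}, on the complexity of theorems.

\begin{corollary}\label{cor-bounds}
For every theory and all large $n$, the least complexity of a theorem of length $n$ is $H(n)+O(1)$, and the largest is $\log s_n+H(n)+O(1)$. The constants do not depend on the theory.
\end{corollary}

\begin{proof}
Let $\theta$ be valid. The set of theorems lies between $V_\theta$ and $S$. Apply Lemma~\ref{lem-range} to these two sets, and use Proposition~\ref{prop-density}.
\end{proof}

We shall also need the growth rate $\mu=\limsup_n s_n^{1/n}$ of the language. Let $\Phi(z)=\sum_\phi z^{|\phi|}$, where $\phi$ ranges over all formulae. As for the $\lambda$-terms of \cite{gl}, allowing free variables does not change the growth rate.

\begin{proposition}\label{prop-growth}
We have $1<\mu<i$ and $\sum_ns_n\mu^{-n}\le\Phi(1/\mu)\le\mu^3$. In particular, $\Phi$ has radius of convergence $1/\mu$, and
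\begin{equation}\label{eq-gaps}
\sigma(n)-H(n)\to+\infty,\qquad\ell(n)-\sigma(n)-H(n)\to+\infty.
\end{equation}
\end{proposition}

\begin{proof}
By \eqref{eq-prefix} for $s_n$, we have $s_n\ge q^{n/p-O(1)}$ for large $n$. No sentence contains $\wedge\wedge$, so $s_n\le i\,(i^2-1)^{n/2}$. This gives $1<\mu<i$ and \eqref{eq-gaps}.

Let $\Phi_m$ be the part of $\Phi$ coming from the formulae whose identifiers have at most $m$ digits. A fixed string of quantifiers turns all of them into sentences, so $\Phi_m(z)$ is finite for $0<z<1/\mu$. These formulae are closed under conjunction, so $\Phi_m(z)\ge z^3\Phi_m(z)^2$, that is $\Phi_m(z)\le z^{-3}$. Let $m\to\infty$ and $z\to1/\mu$, and apply monotone convergence.
\end{proof}

\begin{example}\label{ex-arith}
Write arithmetic with the $14$ symbols $0,1,v,+,\times,=,\neg,\wedge,\vee,\to,\forall,\exists,(,)$, where $0$ and $1$ are both digits and constants, and the operations are infix. The generating functions of variables, terms and formulae are the least nonnegative solutions of
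\[Y=2z^2+2zY,\qquad T=2z+Y+2z^3T^2,\qquad\Phi=z^3T^2+(z+2Y)\Phi+3z^3\Phi^2.\]
When $T(z)$ is finite, $\Phi(z)$ is therefore finite if and only if $1-z-2Y\ge\sqrt{12}\,z^3T$. The two sides are $0.070\ldots$ and $0.063\ldots$ at $z=0.273$. They are $0.061\ldots$ and $0.065\ldots$ at $z=0.274$. Hence $0.273\le1/\mu<0.274$, and $0.490<\log_{14}\mu<0.493$.
\end{example}

\section{Characterization of the acceptable measures}\label{sec-acm}

We first recall the definitions of \cite{grenet}. We then show that condition (i) does not depend on provability at all, and finally translate each condition into a property of the witness.

\begin{definition}[\protect{\cite[Definitions 4.1 and 4.2]{grenet}}]\label{def-acc}
A \emph{witness} is a computable function $\hr:\N\times\N\to\Q$. The corresponding \emph{builder} $\rho$ associates with each $g\in G$ the measure $\rho_g(x)=\hr(H(g(x)),|x|)$ on $X_i^*$. The builder is \emph{acceptable} if it satisfies the following conditions.
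\begin{itemize}
\item[(i)] For all $g\in G$ and every theory $\F$, the measure $\rho_g$ is bounded above on the theorems of $\F$.
\item[(ii)] For all $g\in G$ and all $N$, $\lim_{n\to\infty}i^{-n}\card\{x\in X_i^n:\rho_g(x)\le N\}=0$.
\item[(iii)] For all $g,g'\in G$, the difference $\rho_g-\rho_{g'}$ is bounded on $X_i^*$.
\end{itemize}
\end{definition}

The witness $k-\ell(n)$ defines the builder $\delta$. We call a witness \emph{monotone} if it is nondecreasing in its first variable, and \emph{almost monotone} if there is a constant $L\ge0$ such that $\hr(k+1,n)\ge\hr(k,n)-L$ for all $k$ and $n$.

\begin{theorem}\label{thm-collapse}
For any universal machine and any builder $\rho$:
\begin{itemize}
\item[(a)] Condition (i) holds if and only if each $\rho_g$ is bounded above on the set $S$ of all sentences.
\item[(b)] Suppose that (iii) holds, and let $g\in G$ and $\theta\in S$. There is a constant $c$ such that for every long enough sentence $x$, some sentence $y$ of the same length is logically equivalent to $\theta$ and satisfies $|\rho_g(x)-\rho_g(y)|\le c$.
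\end{itemize}
\end{theorem}

\begin{proof}
Fix $g$ and $\theta$. By Proposition~\ref{prop-density}, for $n$ at least some $n_0$ we can effectively split $S\cap X_i^n$ into $C_\theta$ blocks, possibly empty, of size at most $\card(V_\theta\cap X_i^n)$. For $1\le l\le C_\theta$, search for a permutation of $X_i^n$ under which the image of $V_\theta\cap X_i^n$ contains the $l$-th block. Together with the identity on lengths below $n_0$, these permutations form a computable length-preserving permutation $\pi_l$ of $X_i^*$. Let $g_l=g\circ\pi_l\in G$.

Every sentence $x$ of length at least $n_0$ equals $\pi_l(y)$ for some $l$ and some $y\in V_\theta$. Then $|y|=|x|$ and $g_l(y)=g(x)$, so that
\[\rho_g(x)=\rho_{g_l}(y).\]
Part (b) follows by applying (iii) to $g$ and the finitely many $g_l$. For (a), take $\theta$ valid. The elements of $V_\theta$ are then theorems of any theory, so (i) bounds each $\rho_{g_l}$ from above on $V_\theta$, and $\rho_g$ is bounded above on $S$. The converse is clear.
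\end{proof}

In (b), the sentence $\theta$ may be valid, refutable, or true and unprovable. So at each large length, an acceptable measure takes the same values on these three kinds of sentences, up to a constant.

We now introduce three properties of a witness. All the variables range over $\N$.
\begin{itemize}
\item[(A)] For every $c$ there is $N$ such that
\[\hr(k,n)\le N\quad\text{whenever}\quad N\le k\le\sigma(n)+H(n)+c.\]
\item[(B)] For every $c$ and $N$ there is $t_0$ such that
\[\hr(\ell(n)+t,n)>N\quad\text{whenever}\quad t_0\le t\le H(n)+c.\]
\item[(C)] For every $c$ there is $N$ such that
\[|\hr(k+1,n)-\hr(k,n)|\le N\quad\text{whenever}\quad N\le k\le\ell(n)+H(n)+c.\]
\end{itemize}
Since $c$ is arbitrary, these properties do not depend on the universal machine.

A universal machine may omit some values of the complexity, and the witness is then irrelevant at these values. The following definition excludes this phenomenon.

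\begin{definition}
A universal machine is \emph{gapless} if there is $e\in\N$ with the following property. For every $j$, there is a finite set $\Gamma\subset G$ such that, for every string $x$ and every integer $k$ with $H(x)+e\le k\le H(x)+j$, some $g\in\Gamma$ satisfies $H(g(x))=k$.
\end{definition}

\begin{theorem}\label{thm-main}
Let $\rho$ be a builder with witness $\hr$.
\begin{itemize}
\item[(a)] For every universal machine, (A) implies (i), (B) implies (ii), and (C) implies (iii).
\item[(b)] If the machine is gapless, or if $\hr$ is almost monotone, the three converse implications hold.
\item[(c)] Gapless universal machines exist.
\end{itemize}
Consequently, (i), (ii) or (iii) holds for every universal machine if and only if $\hr$ satisfies (A), (B) or (C) respectively. In particular, $\rho$ is acceptable for every universal machine if and only if $\hr$ satisfies all three.
\end{theorem}

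The difficulty lies in (b). The properties (A), (B) and (C) constrain many pairs $(k,n)$ which no string, or no typical string, realizes. From a sequence of bad pairs we must produce a fixed G\"odel numbering which fails infinitely often. Two lemmas will use the computability of the witness to move the bad pairs within a bounded distance of realized ones. Two more will cover this bounded distance with finitely many numberings.

\begin{lemma}\label{lem-realize}
Let $(D,h)$ be $(S,\sigma)$ or $(X_i^*,\ell)$, let $E:\N^2\to\Q$ be computable, and let $c\in\N$. Suppose that for every $m$ there is a pair $(k,n)$ with
\begin{equation}\label{eq-bad}
m\le k\le h(n)+H(n)+c\quad\text{and}\quad E(k,n)>m.
\end{equation}
Then for every $e\in\N$ there is $j$ such that $E(k,|x|)$ is unbounded above on the pairs $(k,x)$ with $x\in D$ and $H(x)+e\le k\le H(x)+j$.
\end{lemma}

\begin{proof}
Call a pair satisfying \eqref{eq-bad} \emph{$m$-bad}. The least $n$ occurring in an $m$-bad pair tends to infinity with $m$. In particular, with the notation of Lemma~\ref{lem-range}, $d_n\ge1$ when $m$ is large.

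We claim that for all large $m$, some $m$-bad pair satisfies $k\ge H(n)+e+c_D$. Suppose first that for every $m$ there is an $m$-bad pair with $k\le h(n)$. Being such a pair is decidable, so we can compute one, say $(k_m,n_m)$, from $m$. Then $H(n_m)\le2\log(m+1)+O(1)$ while $k_m\ge m$, and the claim holds. In the other case, all the $m$-bad pairs satisfy $k>h(n)$ when $m$ is large. The claim then holds because $h(n)-H(n)\to\infty$, by \eqref{eq-gaps}.

Take a pair given by the claim, and let $k'=\min(k-e-c_D,\ \log d_n+H(n))$. Since $k'\ge H(n)$, Lemma~\ref{lem-range}(c) gives $x\in D_n$ with $|H(x)-k'|\le c_D$. We have $e+c_D\le k-k'\le\max(e+c_D,c+1)$. Hence $e\le k-H(x)\le e+c+2c_D+1$, and $E(k,|x|)>m$.
\end{proof}

\begin{lemma}\label{lem-ivt}
Let $Z\subseteq\N^2$ be computable and $c,e\in\N$. There is $j$ such that the following holds for all large $t$. If $(t,n)\in Z$ for some $n$ with $t\le H(n)+c$, then $(t,n')\in Z$ for some $n'$ with $H(n')+e\le t\le H(n')+j$.
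\end{lemma}

\begin{proof}
Let $Z_t=\{n:(t,n)\in Z\}$, and let $d$ be an integer to be chosen. For large $t$, $M=2^{t-H(t)-d}$ is a positive integer. Let $Z_t'$ consist of the $M$ smallest elements of $Z_t$, or of all of them if there are fewer. An element $n'$ of $Z_t'$ is described by a shortest program for $t$, a shortest program for $d$, and its rank in $Z_t$ written with exactly $t-H(t)-d$ bits. This description is self-delimiting, because the first program reveals both $t$ and $H(t)$. Hence
\[H(n')\le t-d+H(d)+O(1),\]
with a constant independent of $t$ and $d$. Fix $d$ so that this bound is less than $t-c-e$. The integer $n$ of the hypothesis is then in $Z_t\setminus Z_t'$, so $Z_t'$ has exactly $M$ elements.

We now use Chaitin's counting bound \cite{chaitin75}. The function $\nu(t)=2^{-t}\card\{n:H(n)\le t\}$ is lower semicomputable and has sum at most $2$, so $\nu(t)=O(2^{-H(t)})$. Therefore, uniformly in $j\le t$,
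\[\card\{n:H(n)\le t-j\}=O\bigl(2^{t-j-H(t-j)}\bigr)=O\bigl(2^{t-H(t)-j+H(j)}\bigr).\]
For a large enough $j$, independent of $t$, this is less than $M$. So some $n'\in Z_t'$ satisfies $t-j<H(n')<t-e$.
\end{proof}

\begin{lemma}\label{lem-shift}
For every universal machine there is an integer $R$ with the following property. For every $j$, there is a finite set $\Gamma_j\subset G$ such that, whenever $H(x)\le k\le H(x)+j$, some $g\in\Gamma_j$ satisfies $k\le H(g(x))\le k+R$.
\end{lemma}

\begin{proof}
Choose $R\ge0$ such that $H(0y)$ and $H(1y)$ are at most $H(y)+R$ for all $y$, and let $g_r(x)=1^r0\gamma(x)$. By the Coding Theorem, there is an integer $C$ such that $\sum_r2^{-H(1^r0y)}\le C2^{-H(y)}$ for all $y$. Let $\Gamma_j=\{g_r:r\le C2^j\}$. If every $g\in\Gamma_j$ had $H(g(x))<k$, the sum for $y=\gamma(x)$ would exceed $C2^{j-k}\ge C2^{-H(x)}$. So there is a least $r\le C2^j$ with $H(g_r(x))\ge k$. The string $g_r(x)$ is obtained by putting one bit in front of $g_{r-1}(x)$, or of $\gamma(x)$ if $r=0$. Hence $H(g_r(x))\le k+R$.
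\end{proof}

\begin{lemma}\label{lem-sandwich}
Suppose that the machine is gapless or that $\hr$ is almost monotone. There are constants $e$ and $K$ such that, for every $j$, some finite set $\Gamma\subset G$ satisfies
\begin{equation}\label{eq-sandwich}
\min_{g\in\Gamma}\rho_g(x)-K\le\hr(k,|x|)\le\max_{g\in\Gamma}\rho_g(x)+K
\end{equation}
whenever $H(x)+e\le k\le H(x)+j$.
\end{lemma}

\begin{proof}
For a gapless machine this is immediate, with $K=0$. For an almost monotone witness with constant $L$, take $e=R$, $K=RL$ and $\Gamma=\Gamma_j$. Lemma~\ref{lem-shift}, applied to $k-R$ and to $k$, gives $g,g'\in\Gamma$ with
\[k-R\le H(g(x))\le k\le H(g'(x))\le k+R.\]
Then $\rho_g(x)-RL\le\hr(k,|x|)\le\rho_{g'}(x)+RL$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-main}]
(a) Fix $g,g'\in G$, and write $n=|x|$. By Lemma~\ref{lem-range}(a), there is $c$ such that $H(g(x))$ and $H(g'(x))$ are at most $\ell(n)+H(n)+c$ for all strings, are at most $\sigma(n)+H(n)+c$ for all sentences, and differ by at most $c$. For each $N$, both are at least $N$ for all but finitely many $x$.

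Thus (A) gives $\rho_g(x)\le N$ for all but finitely many sentences, which proves (i). Likewise (C) gives $|\rho_g(x)-\rho_{g'}(x)|\le cN$ for all but finitely many strings, which proves (iii). If (B) holds, then for every $N$ there is $t_0$ such that $\rho_g(x)\le N$ implies $H(g(x))<\ell(n)+t_0$. Hence
\[i^{-n}\card\{x\in X_i^n:\rho_g(x)\le N\}\le2^{t_0+1}\sum_{x\in X_i^n}2^{-H(g(x))}.\]
The right-hand side is summable over $n$ by Kraft's inequality, which proves (ii).

\medskip
(b) Let $e$ and $K$ be given by Lemma~\ref{lem-sandwich}.

Suppose that (A) fails. Lemma~\ref{lem-realize} applies with $D=S$ and $E=\hr$, and provides some $j$. Let $\Gamma$ be given by Lemma~\ref{lem-sandwich} for this $j$. By the right inequality in \eqref{eq-sandwich}, some $\rho_g$ with $g\in\Gamma$ is unbounded above on $S$. By Theorem~\ref{thm-collapse}(a), condition (i) fails.

Suppose that (C) fails. Lemma~\ref{lem-realize} applies with $D=X_i^*$ and $E(k,n)=|\hr(k+1,n)-\hr(k,n)|$, and provides some $j$. Let $\Gamma$ be given by Lemma~\ref{lem-sandwich} for $j+1$. When $H(x)+e\le k\le H(x)+j$, we can apply \eqref{eq-sandwich} to both $k$ and $k+1$, and we get
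\[E(k,|x|)\le\max_{g,g'\in\Gamma}|\rho_g(x)-\rho_{g'}(x)|+2K.\]
The left-hand side is unbounded and $\Gamma$ is finite, so (iii) fails.

Suppose that (B) fails for some $c$ and $N$. Let $Z=\{(t,n):\hr(\ell(n)+t,n)\le N\}$. For arbitrarily large $t$, there is $n$ with $(t,n)\in Z$ and $t\le H(n)+c$. By Lemma~\ref{lem-range}, there is an integer $c_0$ such that for every $n$, at least half of the $x\in X_i^n$ satisfy
\begin{equation}\label{eq-typical}
|H(x)-\ell(n)-H(n)|\le c_0.
\end{equation}
Apply Lemma~\ref{lem-ivt} with $e+c_0$ in place of $e$. We obtain $j$, and pairs $(t,n)\in Z$ with $t$ arbitrarily large and $H(n)+e+c_0\le t\le H(n)+j$. These pairs involve infinitely many $n$. For such a pair and for $x$ satisfying \eqref{eq-typical}, the integer $k=\ell(n)+t$ lies between $H(x)+e$ and $H(x)+j+c_0$. Let $\Gamma$ be given by Lemma~\ref{lem-sandwich} for $j+c_0$. By the left inequality in \eqref{eq-sandwich}, $\min_{g\in\Gamma}\rho_g(x)\le N+K$ for at least half of the strings of length $n$, for infinitely many $n$. So (ii) fails for some $g\in\Gamma$.

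\medskip
(c) Let $U$ be universal and let $R$ be given by Lemma~\ref{lem-shift}. Choose $w\ge1$ such that $H(1^r0y)+w\ge H(y)+R+2$ for all $y$ and all $r\le R$. For $p$ in the domain of $U$, define
\[U'(1^wp)=U(p),\qquad U'(01^r0p)=1^r0\,U(p)\quad(0\le r\le R).\]
This is a universal machine. Its complexity $H'$ satisfies $|H'-H|\le c_1$ for some integer $c_1$, and by the choice of $w$,
\[H'(1^r0y)=H(y)+r+2\qquad(0\le r\le R).\]
Suppose that $H'(x)+R+2+c_1\le k\le H'(x)+j$. Then $H(x)\le k-R-2\le H(x)+j+c_1$. By Lemma~\ref{lem-shift}, there is $g\in\Gamma_{j+c_1}$ for which $r=k-2-H(g(x))$ lies between $0$ and $R$. For this $r$ we have $H'(1^r0g(x))=k$. So the finitely many numberings $x\mapsto1^r0g(x)$, with $r\le R$ and $g\in\Gamma_{j+c_1}$, show that $U'$ is gapless.
\end{proof}

The witness $k-\ell(n)$ satisfies (A) by \eqref{eq-gaps}, and clearly satisfies (B) and (C). We thus recover the acceptability of $\delta$. The next example shows that the hypothesis in Theorem~\ref{thm-main}(b) cannot be dropped.

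\begin{example}\label{ex-even}
Let $U''(0p)=U(p)$ if $|p|$ is odd, and $U''(10p)=U(p)$ if $|p|$ is even. This universal machine has programs of even length only. For it, the witness $(-1)^k(k-\ell(n))$ defines the builder $\delta$, which is acceptable. But this witness violates (A) and (C) near $k=\sigma(n)$, and violates (B) when $\ell(n)+t$ is odd. For a gapless machine, its builder therefore satisfies none of (i), (ii) and (iii).
\end{example}

\section{Complete independence of the conditions}\label{sec-indep}

The proof of \cite[Theorem 5.7]{grenet} separates (iii) from (i) and (ii) under the assumption that two G\"odel numberings can give different complexities to infinitely many strings. Whether this happens is the third open question of that paper. We begin by answering it.

\begin{proposition}\label{prop-differ}
For every universal machine, every $g\in G$ and every $d\in\N$, there is $g'\in G$ such that $H(g'(x))\ge H(g(x))+d$ for infinitely many $x$.
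\end{proposition}

\begin{proof}
Choose $j\ge0$ such that $H(g(x))+d\le H(x)+j$ for all $x$. By Lemma~\ref{lem-shift}, for each $x$ some $g'\in\Gamma_j$ satisfies $H(g'(x))\ge H(x)+j$. As $\Gamma_j$ is finite, one of its elements serves for infinitely many $x$.
\end{proof}

This does not yet complete the argument of \cite{grenet}, which takes $\delta_g^2$ as the separating measure. Indeed, by Lemma~\ref{lem-range}(a) and \eqref{eq-gaps}, $\delta_g$ tends to $-\infty$ on sentences, so $\delta_g^2$ does not satisfy (i). Theorem~\ref{thm-main} provides other examples, and a stronger statement.

\begin{theorem}\label{thm-indep}
For each of the eight subsets of $\{\mathrm{(i)},\mathrm{(ii)},\mathrm{(iii)}\}$, there is a monotone witness whose builder satisfies exactly the conditions of this subset, whatever the universal machine.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm-main}, it suffices to realize each combination of (A), (B) and (C) by a monotone witness. The following four satisfy (C).
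\[
\begin{array}{c|cccc}
\hr(k,n)&k-\ell(n)&k&0&(-1)^nn\\\hline
\text{(A)}&\text{yes}&\text{no}&\text{yes}&\text{no}\\
\text{(B)}&\text{yes}&\text{yes}&\text{no}&\text{no}
\end{array}
\]
Both failures of (A) occur along the pairs $(\sigma(n),n)$ with $n$ even.

Now modify each of the four witnesses by subtracting $n$ from $\hr(k,n)$ when $k<\sigma(n)$. The result is computable and monotone. Lowering values preserves (A), and the pairs along which (A) failed are untouched. Property (B) is not affected, since it only involves $k\ge\ell(n)\ge\sigma(n)$. But the increment from $k=\sigma(n)-1$ to $k=\sigma(n)$ is now at least $n$, so (C) fails. This gives the other four combinations.
\end{proof}

\section{Form of the monotone and linear measures}\label{sec-form}

The properties (A), (B) and (C) still mention the complexity of the length. In this section we remove it for monotone witnesses, and we deduce the list of acceptable linear witnesses. All the results hold for any fixed universal machine.

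We say that a witness is \emph{normal} if $0\le\hr(k+1,n)-\hr(k,n)\le L$ for some constant $L$ and all $k,n$. Two builders $\rho$ and $\rho'$ are \emph{equivalent} if $\rho_g-\rho'_g$ is bounded for each $g\in G$. Equivalent builders satisfy the same conditions of Definition~\ref{def-acc}.

\begin{theorem}\label{thm-monotone}
A builder with a monotone witness satisfies (iii) if and only if it is equivalent to a builder with a normal witness. For a normal witness $\hr$:
\begin{itemize}
\item[(a)] condition (i) holds if and only if $\displaystyle\sum_{(k,n):\,\hr(k,n)>N}s_n2^{-k}<\infty$ for some $N$;
\item[(b)] condition (ii) holds if and only if $\hr(\ell(n)+t,n)\to+\infty$ as $\min(t,n)\to\infty$.
\end{itemize}
\end{theorem}

\begin{proof}
By Theorem~\ref{thm-main}, we may work with (A), (B) and (C). A normal witness satisfies (C). Conversely, let $\hr$ be monotone and satisfy (C), and let $N$ be given by (C) for $c=0$. The witness
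\[\hr'(k,n)=\hr(N,n)+\sum_{N\le l<k}\min\bigl(N,\ \hr(l+1,n)-\hr(l,n)\bigr)\]
is normal. Fix $c$, and let $N\le k\le\ell(n)+H(n)+c$. Only the increments with $l>\ell(n)+H(n)$ can have been truncated. There are at most $c$ of them, and for large $n$ they are uniformly bounded, by (C) for this $c$. For each $g$ and a suitable $c$, this applies to $(k,n)=(H(g(x)),|x|)$ for all but finitely many $x$. So $\rho$ and $\rho'$ are equivalent.

(a) Let $\nu(n)$ be the contribution of the length $n$ to the series; it is at most $2s_n$. Suppose that (A) holds, and take the $N$ it gives for $c=0$. For large $n$, monotonicity yields $\hr(k,n)\le N$ for all $k\le\sigma(n)+H(n)$. Then $\nu(n)\le2^{-H(n)}$, and the series converges.

Conversely, suppose that the series converges for some $N$. As $\nu$ is lower semicomputable, $\nu(n)=O(2^{-H(n)})$. So there is $c_1\in\N$ such that, for large $n$, $\hr(k,n)\le N$ whenever $k\le\sigma(n)+H(n)-c_1$. For these $n$, normality gives $\hr(k,n)\le N+L(c+c_1)$ whenever $k\le\sigma(n)+H(n)+c$. The other lengths account for finitely many pairs, so (A) holds.

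(b) If $t\le H(n)+c$ and $t$ is large, then $n$ is large too. So the limit condition implies (B). Suppose that the limit condition fails. Then for some $N$ and every $m$ there are $t_m,n_m\ge m$ with $\hr(\ell(n_m)+t_m,n_m)\le N$, and we can compute them from $m$. For large $m$ we have $H(n_m)\le2\log(m+1)+O(1)\le t_m$. By monotonicity, $\hr(\ell(n_m)+H(n_m),n_m)\le N$. Since $H(n_m)\to\infty$, (B) fails.
\end{proof}

\begin{corollary}\label{cor-additive}
Let $\hr$ be a monotone witness with $\hr(k,n)=\alpha\,(k-f(n))+O(1)$, where $\alpha>0$ and $f$ is real-valued. Its builder is acceptable if and only if
\[\sum_ns_n2^{-f(n)}<\infty\qquad\text{and}\qquad f(n)\le n\log i+O(1).\]
\end{corollary}

\begin{proof}
The witness is normal. For a fixed $N$, the sum of $2^{-k}$ over the $k$ with $\hr(k,n)>N$ lies within constant factors of $\min(1,2^{-f(n)})$. Since $s_n\ge1$ for large $n$, the series of Theorem~\ref{thm-monotone}(a) converges exactly when $\sum_ns_n2^{-f(n)}$ does. Moreover, $\ell(n)+t-f(n)\to+\infty$ as $\min(t,n)\to\infty$ exactly when $f-\ell$ is bounded above.
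\end{proof}

We finally turn to the witnesses which are linear in each variable, studied in \cite[Proposition 6.2]{grenet}.

\begin{theorem}\label{thm-linear}
Let $\alpha,\beta,\tau,\kappa$ be real numbers such that $\hr(k,n)=\lfloor\alpha k-\beta n+\tau kn+\kappa\rfloor$ is computable. Its builder is acceptable if and only if
\[\tau=0,\qquad\alpha>0,\qquad\text{and}\qquad\beta=\alpha\,\varepsilon\log i\quad\text{with}\quad\log_i\mu\le\varepsilon\le1.\]
\end{theorem}

\begin{proof}
By Proposition~\ref{prop-differ}, there are $g,g'\in G$ with $H(g(x))\ne H(g'(x))$ for infinitely many $x$. For these strings, $|\rho_g(x)-\rho_{g'}(x)|\ge\bigl|\alpha+\tau|x|\bigr|-1$. So (iii) requires $\tau=0$.

Let $\tau=0$. The witness is then almost monotone, and Theorem~\ref{thm-main}(b) applies. If $\alpha\le0$, then $\hr(\ell(n)+H(n),n)\le\hr(\sigma(n),n)$. Property (B) would make the left-hand side tend to infinity, while (A) would bound the right-hand side from above. So the builder is not acceptable.

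If $\alpha>0$, write $\beta=\alpha\varepsilon\log i$ and apply Corollary~\ref{cor-additive} with $f(n)=\varepsilon n\log i$. Its second condition means $\varepsilon\le1$. Its first condition is $\sum_ns_ni^{-\varepsilon n}<\infty$. This fails if $i^\varepsilon<\mu$, by the definition of $\mu$, and holds if $i^\varepsilon\ge\mu$, by Proposition~\ref{prop-growth}.
\end{proof}

The condition stated in \cite{grenet}, as a necessary one only, is $1/2\le\varepsilon\le1$. Its lower end has to be corrected. For the language of Example~\ref{ex-arith}, the value $\varepsilon=0.495$ gives an acceptable builder.

Since $\mu<i$, the interval of Theorem~\ref{thm-linear} is never a single point. Two values $\varepsilon<\varepsilon'$ in it give very different measures. Indeed, Lemma~\ref{lem-range}(c) provides strings of every large length $n$ with complexity $\frac12(\varepsilon+\varepsilon')\,n\log i+O(1)$. Along these strings, one measure tends to $+\infty$ and the other to $-\infty$.

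\section{Concluding remarks}

For the first-order languages of Section~\ref{sec-pre}, we have determined the builders which are acceptable for every universal machine, and the almost monotone ones which are acceptable for a given machine. Corollary~\ref{cor-bounds} and Proposition~\ref{prop-differ} answer the first and the third question of \cite{grenet}. The second has a twofold answer. Acceptable measures very different from $\delta$ exist, by Theorem~\ref{thm-linear}. But by Theorem~\ref{thm-collapse}, they all obey the ``heuristic principle'' with a bound which does not depend on the theory, and which no sentence exceeds.

Two questions seem natural at this point.
\begin{itemize}
\item For a fixed machine which is not gapless, we do not classify the witnesses which are not almost monotone. The builder of Example~\ref{ex-even} coincides with $\delta$. For which machines is every acceptable builder equivalent to one whose witness satisfies (A), (B) and (C)?
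\item Proposition~\ref{prop-density} concerns sentences written as strings, in which the names of variables take up room. Does it remain true when sentences are counted up to renaming of bound variables, each variable having size one?
\end{itemize}

\end{document}
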